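# The Price of Stable Collaboration in Active Learning Without a Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Shao showed that when agents pool their data under a common prior, the optimal active learning protocol asks no agent for more labels, in expectation, than she would need alone. Their argument protects coalitions as well. We ask how much of this guarantee survives without the prior, for exact label recovery from a finite class in the realizable setting. A protocol is $\alpha$-stable if, on every target, each coalition makes in total at most $\alpha$ times its stand-alone worst-case number of queries.

For classes of $n$ hypotheses, the best factor that can always be guaranteed is $\Theta(\log n/\log\log\log n)$. This holds both for deterministic protocols and for randomized protocols judged in expectation.

For $k$ agents and classes of arbitrary finite size, the factor is polynomial in $k$. We give a deterministic $O(k^{0.382})$-stable protocol. Given a budget $d$, a variant charges $\tilde O(k^{1/3})\,d$ queries to every coalition that could finish alone with $d$. The exponent $1/3$ is optimal for realized query counts, even for randomized protocols that know the prior. These protocols are not claimed to be computationally efficient.

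## 1 Introduction

Suppose that several hospitals want to know which of their patients respond to a treatment. A test at one hospital can settle cases at another, so a coordinator who chooses the tests adaptively can save much of the work. The arrangement lasts only if no hospital, and no group of hospitals, would do much better by leaving.

Cohen and Shao (2023) formalized this as collaborative pool-based active learning. In their model the agents share a prior over the hypotheses and care about expected query counts. Their first theorem says that incentives then cost nothing: the protocol with the least total label complexity is individually rational. They left coalitions as an open direction. If computation is ignored, their proof applies to coalitions unchanged (Section 2).

Agents may not agree on a prior, however, and they may care about the work they actually end up doing. The standard benchmark is then worst-case label complexity. Under this benchmark, optimality and stability conflict.

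**Example 1.1.** Each of $2^\ell-1$ agents holds one point on a line, and the hypotheses are thresholds. Binary search is optimal and makes $\ell$ queries. The $\ell$ agents who make them could have labeled their own points with $\lceil\log(\ell+1)\rceil$ queries.

Randomization repairs this example. Visit the points in random order and skip those whose labels are implied. In any set $Y$, the $j$-th closest point on either side of the threshold is queried with probability at most $1/j$. So every group pays, in expectation, within a constant factor of its stand-alone cost.

Does every class have such a protocol? We show that it does not, and we determine the loss.

**The Bayesian Assumption.** In Cohen and Shao (2023), as in Dasgupta (2004), the prior is a device for average-case analysis. Our results show that the incentive guarantee depends on it. Without a prior, the loss is unbounded even for classes of VC dimension one. With a prior, the guarantee holds in expectation, but some coalition may be overcharged by a polynomial factor in almost every execution.

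**Game Theory Interpretation.** The stand-alone label complexities define a cost-sharing game. An $\alpha$-stable protocol places the workloads in the $\alpha$-approximate core (Gillies, 1959) for every target. A coalition is judged by the sum of its members' queries, as is appropriate when they can compensate one another or have a common owner. The set of all agents is a coalition, so stability also implies approximately optimal total label complexity.

Individuals alone are easy to protect by the familiar rent-or-buy rule. Run the optimal algorithm, and let each agent finish alone once she has spent her stand-alone cost. This loses a factor of two for each agent and for the total. The difficulty comes from overlapping coalitions, since finishing one of them charges many others.

**Contributions and Organization.** Section 2 gives the model. Section 3 determines the best factor as a function of the number $n$ of hypotheses. Section 4 gives bounds that depend only on the number $k$ of agents. In the table, *ex ante* means in expectation over the protocol's coins, and *ex post* means in every execution.

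| Setting | Lower bound | Upper bound |
|---|---|---|
| All coalitions, ex ante or ex post | $\Omega(\log n/\log\log\log n)$ | $O(\log n/\log\log\log n)$ |
| One common budget, ex post | $\tilde\Omega(k^{1/3})$ | $\tilde O(k^{1/3})$ |
| All coalitions, ex post | $\tilde\Omega(k^{1/3})$ | $O(k^{0.382})$ |
| All coalitions, ex ante | $\tilde\Omega(k^{1/4})$ | $O(k^{0.382})$ |

We do not close the gaps in the last two rows.

**Related Work.** The closest work is Cohen and Shao (2023). We repeatedly use their idea of labeling one part of the pool first and then supplying those labels for free to another algorithm.

*Collaborative learning.* Blum et al. (2021) and Donahue and Kleinberg (2021) study stability in passive collaborative learning. Rittler and Chaudhuri (2023) and Zhang and Zhou (2025) bound the total label complexity of active learning for several groups, without constraints on coalitions.

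*Exact learning.* Algorithm 1 is the halving algorithm of Moshkov (1982) and Hegedűs (1995); see also Bshouty and Makhoul (2018). Their analysis bounds the total number of queries. We bound the number in every subset of the pool at once, and prove that the resulting factor is optimal. The worst-case guarantee of the greedy algorithm is due to Arkin et al. (1998). Our analysis of it counts pairs, as in Adler and Heeringa (2008).

*Query complexity.* The construction for Theorem 4 stores useful information at a secret address. This idea comes from the cheat sheets of Aaronson, Ben-David and Kothari (2016). Drucker (2009) uses keys hidden in bins to control the joint cost of several tasks.

## 2 Preliminaries and Model

There are $k$ agents with finite pools $X_1,\dots,X_k$, which may overlap. For a coalition $S\subseteq[k]$ let $X_S=\bigcup_{i\in S}X_i$, and let $X=X_{[k]}$. The target $h$ belongs to a known class $H\subseteq\{0,1\}^X$ of size $n$. We write $\log$ for the base-two logarithm. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log k$.

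**Protocols.** A protocol adaptively asks agents to query points of their own pools. It may be randomized, but it stops only when the answers determine every label. A hypothesis is *live* if it agrees with all answers so far. An agent is *finished* if all live hypotheses agree on her pool. Let $Q_S(\mathcal A,h)$ be the number of queries that members of $S$ make when protocol $\mathcal A$ runs on target $h$.

**Stand-alone cost.** For $Y\subseteq X$, let $D(Y)$ be the least depth of a decision tree that queries only points of $Y$ and determines all labels of $Y$. Write $D(S)=D(X_S)$. To *run* $S$ is to execute such a tree, giving each query to a member of $S$ who holds the point. In all our protocols, a label that is already determined is supplied without a query.

**Definition 1 (Stability).** A protocol $\mathcal A$ is *$\alpha$-stable ex ante* if
$$\mathbb E\,[Q_S(\mathcal A,h)]\le \alpha D(S)\qquad\text{for all } S\subseteq[k] \text{ and } h\in H,$$
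where the expectation is over the coins of $\mathcal A$. It is *$\alpha$-stable ex post* if $Q_S(\mathcal A,h)\le\alpha D(S)$ for all $S$ and $h$ in every execution.

For comparison, suppose that $h$ is drawn from a known prior and that $\mathcal A$ minimizes the expected total number of queries. Then the expected load of every $S$ is at most $D(S)$. Otherwise, running $S$ first and then simulating $\mathcal A$ would lower the total. This is the proof of Theorem 1 of Cohen and Shao (2023), with a coalition in place of an agent.

## 3 Stability in Terms of the Hypothesis Class

### 3.1 Halving Protects Every Coalition

> **Algorithm 1.** While the set $V$ of live hypotheses has at least two members, perform the following round.
>
> 1. Let $f\in\{0,1\}^X$ be the majority vote of $V$.
> 2. Let $T\subseteq X$ be a smallest set on which at most one member of $V$ agrees with $f$.
> 3. Repeatedly obtain the label of a point of $T$ at which the most live hypotheses disagree with $f$. End the round when a label differs from $f$ or only one hypothesis is live.

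**Theorem 1.** *For $n\ge16$, Algorithm 1 is $\dfrac{2\log n}{\log\log\log n}$-stable ex post.*

A smallest $T$ has at most $D(Y)+1$ points in any set $Y$, since otherwise those points could be replaced by a path of the tree for $Y$ and one more point. This protects coalitions with large stand-alone cost. Coalitions with small cost have few possible labelings, which limits their queries directly. The proof is in Appendix A.

### 3.2 No Protocol is More Stable

**Theorem 2.** *For every $n\ge16$ there is an instance with at most $n$ hypotheses, VC dimension one, and one point per agent, on which every protocol that is $\alpha$-stable ex ante has*
$$\alpha=\Omega\!\left(\frac{\log n}{\log\log\log n}\right).$$

The target is a path in a tree. A protocol that descends one level at a time overcharges the agents next to the path. One that jumps $j$ levels at a time overcharges the agents within distance $j$ of it. A weighted sum over $j$ handles all protocols at once. The proof is in Appendix B.

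### 3.3 The Greedy Algorithm is Nearly as Stable

The greedy algorithm queries a point that splits the live hypotheses most evenly by count.

**Proposition 1.** *The greedy algorithm is $4\ln n$-stable ex post.*

*Proof.* Fix $Y$ with $d=D(Y)\ge1$. Let $\Phi$ count the unordered pairs of live hypotheses that differ on $Y$. Let $V$ be the live set and $b$ the size of the minority at the chosen point.

Following the tree for $Y$ along majority answers discards at most $db$ members of $V$, and the rest agree on $Y$. Hence $\Phi\le db|V|$. If the chosen point is in $Y$, the query removes at least $b|V|/2\ge\Phi/(2d)$ of the counted pairs. Initially $\Phi\le n^2/2$, and $\Phi\ge1$ before each query in $Y$. So $Y$ receives at most $1+2d\ln(n^2/2)\le4d\ln n$ queries. ∎

By Theorem 2, unlimited computation improves this worst-case guarantee only by a factor of order $\log\log\log n$. In deterministic polynomial time, order $\log n$ is optimal unless P = NP, already for $S=[k]$ (Laber and Nogueira, 2004; Dinur and Steurer, 2014).

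## 4 Stability in Terms of the Number of Agents

The bounds above are weak when the class is very large. We now give guarantees that hold for every finite class.

### 4.1 A Scheme for Interleaving Stand-Alone Algorithms

Let $\varphi=(1+\sqrt5)/2$, so that $1/\varphi^2<0.382$.

**Theorem 3.** *Let $\mathcal F$ be any family of coalitions, with positive integer budgets $b_S\ge D(S)$. There is a deterministic protocol in which, on every target, each $S\in\mathcal F$ makes $O(\alpha\, b_S\log^4k)$ queries. Here $\alpha=k^{1/3}$ if all budgets are equal, and $\alpha=k^{1/\varphi^2}$ in general.*

**Corollary 1.** *Every instance has a deterministic protocol that is $O(k^{0.382})$-stable ex post. For each $d$, it also has a deterministic protocol that charges $\tilde O(k^{1/3})\,d$ queries to every coalition with $D(S)\le d$.*

The protocol runs many coalitions in parallel. If another coalition contains many heavily loaded agents, the protocol pauses and runs that coalition, which finishes all of them at once. If it contains few, their work accumulates slowly because the parallel schedule is short.

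Assume $k\ge3$, and round the budgets up to powers of two. Agents in no member of $\mathcal F$ work alone at the end, and we ignore them. Let
$$c_i=\min\{b_S: i\in S\in\mathcal F\}.$$
A coalition attaining this minimum is *cheapest* for $i$. A *schedule* is an adaptive procedure that works in rounds. Each round is fixed before its answers arrive and assigns at most one query to each agent.

**Lemma 1.** *There are integers $\gamma=O(\log^2k)$ and $\Gamma=O(\log^3k)$ with the following property. From any history, any $p$ members of $\mathcal F$ with budget $d$, where $1\le p\le k$, can be finished by a schedule with at most $4pd$ queries and $4\gamma d$ rounds. Each agent $i$ makes at most $3\Gamma c_i$ queries, and every agent who makes a query ends up finished.*

The protocol works in stages. Let $u_S$ be the number of unfinished members of $S$ at the start of the current stage. Call $S\in\mathcal F$ *large* if $u_S\ge\alpha$.

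> **Algorithm 2.** While some coalition is large, perform the following stage.
>
> 1. Choose a large $P$ minimizing $b_P^{\varphi}/u_P$. Put $d=b_P$ and $L=u_P$.
> 2. Form a maximal list of coalitions of budget $d$, each containing at least $L/2$ unfinished agents not covered earlier in the list.
> 3. Simulate the schedule of Lemma 1 for this list, with the interruptions of step 4. Call a large $S$ *exposed* if $\alpha b_S<kd/L$. Call a member of $S$ *heavy for $S$* if this schedule has assigned her more than $\alpha b_S/u_S$ queries, counting the coming round.
> 4. Before each round, while some exposed $S$ has more than $\alpha b_S/d$ unfinished heavy members, *rescue* $S$: finish it using Lemma 1 with $p=1$.
>
> Finally, repeatedly take an unfinished agent with the least $c_i$ and run a cheapest coalition for her.

A rescue may itself charge a cheaper coalition. The choice in step 1 keeps the total cost of rescues small, through the following inequality.

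**Lemma 2.** *In a given stage, let $b_0$ be the least budget of a large coalition. Every exposed $S$ satisfies*
$$\frac{kd^2u_S}{L\,b_S}\le\alpha^3b_0 .$$

*Proof.* With equal budgets, this follows from $u_S\le L$ and $k=\alpha^3$.

In general, rescale so that $b_0=1$. Comparing $P$ with $S$ gives $u_S\le L(b_S/d)^\varphi$. Comparing $P$ with a large coalition of budget $b_0$ gives $d^\varphi/L\le1/\alpha$. Exposure gives $b_S/d<k/(\alpha L)$. Since $\varphi-1=1/\varphi$ and $k=\alpha^{\varphi^2}$,
$$\frac{kd^2u_S}{Lb_S}\le kd\Big(\frac{b_S}{d}\Big)^{1/\varphi}\le k^{\varphi}\Big(\frac{d^\varphi}{\alpha L}\Big)^{1/\varphi}\le\alpha^{\varphi^3-2/\varphi}=\alpha^3. \qquad∎$$

Lemma 1 and Theorem 3 are proved in Appendix C.

### 4.2 A Polynomial Loss is Necessary

For a common budget, the exponent $1/3$ cannot be improved, even with randomization and a correct prior.

**Theorem 4.** *For every large $k$ there are an instance with $k$ agents, a prior $\pi$ and a budget $d$ with the following property. For every protocol, with probability $1-o(1)$ over $h\sim\pi$ and the protocol's coins, some coalition with $D(S)\le d$ makes*
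$$\Omega\big((k/\log k)^{1/3}\big)\,d$$
*queries.*

The overcharged coalition depends on the execution. It must, since under this prior some protocol keeps the expected load of every fixed coalition at most $D(S)$.

In the construction, a cheap coalition labels its data by following a hidden trail of $\Theta(t)$ searches, where $t=\Theta((k/\log k)^{1/3})$. Any protocol must complete at least $2t$ trails. Completing one trail saves another at most one pending search, so $t^2$ searches are paid for. Finally, any $t^2$ agents lie in a common cheap coalition. The pools are very large compared with $k$. The proof is in Appendix D.

A polynomial loss remains under the weaker ex ante requirement.

**Theorem 5.** *For every large $k$ there is an instance with $k$ agents on which every protocol that is $\alpha$-stable ex ante has $\alpha=\Omega((k/\log k)^{1/4})$.*

The proof is in Appendix E.

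## 5 Discussion

With a common prior and expected costs, an optimal protocol protects every coalition. Without the prior, the best factor is $\Theta(\log n/\log\log\log n)$. For realized workloads under a common budget, it is $k^{1/3}$ up to logarithmic factors, with or without a prior.

Several questions remain. When each coalition is compared with its own stand-alone cost, the ex post exponent lies between $1/3$ and $1/\varphi^2$, and the ex ante exponent lies between $1/4$ and $1/\varphi^2$. We do not know whether randomization changes the exponent. It would also be useful to characterize the classes that, like thresholds, have constant-factor stable protocols. Finally, all our results assume realizability and exact recovery.

## A Proof of Theorem 1

Fix $Y\subseteq X$ and let $d=D(Y)$. It suffices to bound the number $N$ of queries in $Y$. If $d=0$ then $N=0$, so assume $d\ge1$.

**Each round has $|T\cap Y|\le d+1$.** Follow an optimal tree for $Y$ with answers given by $f$, and let $Z$ be the set of points visited. All hypotheses that agree with $f$ on $Z$ have the same restriction to $Y$. If that restriction exists and differs from $f|_Y$, add one point of disagreement to $Z$.

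Now $|Z|\le d+1$, and every hypothesis that agrees with $f$ on $Z$ agrees with $f$ on $Y$. So $(T\setminus Y)\cup Z$ is also a candidate in step 2. Minimality of $T$ gives the claim.

**A round of $j$ steps divides $|V|$ by at least $\max(2,j)$.** Let $a_s$ be the number of live hypotheses that disagree with $f$ at the $s$-th chosen point. The sets counted are disjoint, and $a_1\ge\dots\ge a_j\ge1$.

If the last label differs from $f$, then $a_j$ hypotheses survive. We have $a_j\le|V|/j$, and also $a_j\le|V|/2$ because $f$ is the majority vote. Otherwise one hypothesis survives, and $|V|\ge j+1$.

**Conclusion.** For all $j\ge1$,
$$\min(j,d+1)\le\frac{2d}{\log(d+1)}\,\log\max(2,j).$$
For $j\le4$ this follows from $\log(d+1)\le d$. For $4\le j\le d+1$ it follows from the monotonicity of $j/\log j$, and for $j>d+1$ it is immediate. Summing over rounds gives
$$N\le \frac{2d\log n}{\log(d+1)}.$$
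Also $N\le2^d-1$, since $Y$ has at most $2^d$ labelings and each query in $Y$ eliminates at least one.

If $d>\log\log n$, the first bound proves the theorem. Otherwise the second gives $N/d\le\log n/\log\log n$, which is smaller. ∎

## B Proof of Theorem 2

Let $B=\lceil\log\log n\rceil+1$ and $L=\lfloor\log n/\log B\rfloor$. Then $B^L\le n$ and $L+1\le2^B$. We show that $\alpha\ge L/24$.

The points are the non-root nodes of the complete $B$-ary tree of depth $L$, one per agent. For each leaf $v$, with path $v_0,v_1,\dots,v_L=v$, the hypothesis $h_v$ labels exactly $v_1,\dots,v_L$ positive. The sets of leaves below two nodes are nested or disjoint, so the VC dimension is one.

**Cheap coalitions.** Let $\delta(x,v)$ be the distance from $x$ to the path of $v$, and let
$$Y_j(v)=\{x:\delta(x,v)\le j\}.$$
To label $Y_j(v)$ under an arbitrary target, first use binary search to find the last node that the target path shares with the path of $v$. This takes at most $B$ queries. Then follow the target path for up to $j$ more levels, with $B$ queries per level. Hence $D(Y_j(v))\le(j+1)B$.

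Define
$$W(v)=\sum_x B^{-\delta(x,v)},$$
where $x$ ranges over the points off the path of $v$ that are queried on target $h_v$. Stability gives
$$\mathbb E\,W(v)\le\sum_{j\ge1}B^{-j}\,\alpha(j+1)B\le6\alpha. \tag{1}$$

**Every protocol has large $W$.** Fix the protocol's coins and a level $0\le i<L$. Let $v$ be a uniform leaf and let $w$ be a uniform leaf below $v_i$. The pair $(v,w)$ is exchangeable, and $v_{i+1}\ne w_{i+1}$ with probability at least $1/2$.

In that event, the executions on $h_v$ and $h_w$ first receive different answers at some point $x$. Both executions query $x$, and $x$ lies on exactly one of the two paths. By symmetry, with probability at least $1/4$ the execution on $h_v$ queries a point of the path of $w$ that branches off the path of $v$ at $v_i$.

Given $v$, a point $x$ that branches off at $v_i$ lies on the path of $w$ with probability $B^{-\delta(x,v)}$. By the union bound, such points contribute at least $1/4$ to $\mathbb E_vW(v)$. Different levels $i$ involve different points, so $\mathbb E_vW(v)\ge L/4$. Averaging over the coins and comparing with (1) gives $\alpha\ge L/24$. ∎

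## C Proofs of Lemma 1 and Theorem 3

Put $\gamma=\lceil24\ln k\rceil(\lceil\log k\rceil+1)$ and $\Gamma=\gamma\lceil\log k\rceil$.

### Proof of Lemma 1

**A basic schedule.** We first finish any $p\le k$ coalitions of budget $d$ with at most $pd$ queries and $\gamma d$ rounds, using only their members.

The *degree* of an unfinished agent is the number of listed coalitions that contain her. Let $\Delta$ be the largest degree. Select each coalition not yet run independently with probability $\min(1,4\ln k/\Delta)$. An agent of degree above $\Delta/2$ is missed with probability at most $k^{-2}$. By a Chernoff bound, an unfinished agent lies in more than $24\ln k$ selected coalitions with probability at most $k^{-2}$. So some selection avoids both events for all agents.

Run the coalitions of such a selection in lockstep. Each level of their trees takes at most $\lceil24\ln k\rceil$ rounds, and afterwards the largest degree is at most $\Delta/2$. Repeating at most $\lceil\log k\rceil+1$ times finishes all members.

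**Protecting agents with small $c_i$.** Start with the basic schedule. In it, an agent with $c_i\ge d$ makes at most $\gamma c_i$ queries. For each integer $c=d/2,d/4,\dots$ with $c>d/k$, in this order, transform the current schedule as follows.

Cut it into blocks of $\Gamma c$ rounds. After each complete block, take the unfinished agents with $c_i=c$ to whom it has assigned at least $\Gamma c$ queries. Finish them by a *detour*: the basic schedule for one cheapest coalition of each. Then resume the simulation, supplying determined labels for free.

A detour adds at most $\gamma c$ rounds per block and at most $c$ queries per agent taken. So the bounds on rounds and queries each grow by a factor of at most $1+\gamma/\Gamma$. There are at most $\log k$ transformations, so the total growth is less than $3$.

An agent with $c_i=c$ now makes fewer than $2\Gamma c$ queries of the old schedule. She works in at most one detour, since it finishes her. Her total is thus at most $3\Gamma c$. Later transformations do not increase it, because their detours involve only agents $j$ with $c_j<c$.

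**The smallest budgets.** Before starting this schedule, do the following while some unfinished agent has $c_i\le d/k$. Take one with the least $c_i$ and run a cheapest coalition for her. Any agent $j$ who works in this run has $c_j=c_i$, makes at most $c_j$ queries, and is then finished. These runs add at most $d$ queries and $d$ rounds.

The totals are at most $4pd$ queries and $4\gamma d$ rounds. Every query belongs to a run that is completed, so every agent who queries is finished. ∎

### Proof of Theorem 3

**Cost of the rescues.** Fix a stage. Its list has at most $\min(k,2k/L)$ coalitions, so its main schedule assigns at most $8kd/L$ queries.

A rescue of $S$ costs at most $4b_S$. It finishes more than $\alpha b_S/d$ agents, each of whom has been assigned more than $\alpha b_S/u_S$ queries. Its cost per such assigned query is therefore at most $4du_S/(\alpha^2b_S)$. Each agent becomes finished only once, so by Lemma 2 all rescues of the stage together cost at most
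$$\frac{8kd}{L}\,\max_{S\text{ exposed}}\frac{4du_S}{\alpha^2b_S}\le32\alpha b_0. \tag{2}$$

**Cost of a stage to a large $S$.** If $S$ is not exposed, the whole main schedule has at most $8\alpha b_S$ queries.

If $S$ is exposed, its members make at most $\alpha b_S$ main-schedule queries while not heavy. In each round at most $\alpha b_S/d$ heavy members are unfinished, so heavy members make at most $4\gamma\alpha b_S$ such queries.

Adding (2) and using $b_0\le b_S$, the stage costs $S$ at most $O(\gamma\alpha b_S)$ in both cases.

**Summing over the stages in which $S$ is large.** Among coalitions of budget $d$, the chosen $P$ has the most unfinished members. After the stage, all of them have fewer than $L/2$, by maximality of the list. So each value of $d$ occurs in at most $\log k+1$ stages.

While $S$ is large, the choice of $P$ implies $d\le kb_S$. There are therefore $O(\log^2k)$ such stages with $d\ge b_S/k$. Together they cost $S$ at most $O(\alpha b_S\log^4k)$.

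A stage with $d<b_S/k$ has at most $4kd+32\alpha d\le36kd$ queries in all. Summing over powers of two, these stages contribute $O(b_S\log k)$.

**After $S$ stops being large.** An agent who queries during a stage is finished by its end, and she works in at most one rescue. In the final phase, agent $i$ makes at most $c_i$ queries, as in the last step of Lemma 1. So agent $i$ makes at most $6\Gamma c_i$ queries in the entire protocol.

Once $S$ has fewer than $\alpha$ unfinished members, each with $c_i\le b_S$, its remaining cost is at most $6\Gamma\alpha b_S$. Adding the three contributions proves the theorem. ∎

## D Proof of Theorem 4

We use the following counting bound here and in Appendix E.

**Lemma 3.** *Let $z_1,\dots,z_g$ be independent and uniform in $[T]$, where $4$ divides $T$. A probe $(j,z)$ discovers $z_j$ if $z=z_j$ and $z_j$ was not discovered before. Suppose that the probes of a process are determined by which earlier probes made discoveries. Then it discovers all $g$ values within $gT/4$ probes with probability at most $(e/4)^g$.*

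*Proof.* The ordinal numbers of the $g$ discovering probes determine $z_1,\dots,z_g$. So at most $\binom{gT/4}{g}\le(eT/4)^g$ of the $T^g$ outcomes qualify. ∎

### The coalitions

Set
$$t=\Big\lfloor\Big(\frac{k}{200\log k}\Big)^{1/3}\Big\rfloor,\qquad L=\lceil3t^2\log k\rceil,\qquad r=12t.$$
For large $k$ we have $64tL\le k$. For each set $A$ of $t^2$ agents, choose a list $R_A:\mathbb Z_L\to[k]$. Let $S_A$ consist of $A$ and the entries of $R_A$, so that $|S_A|\le2L$.

In a sequence of distinct sets $A_1,\dots,A_{2t}$, call $A_j$ *fresh* if at least half the entries of $R_{A_j}$ lie outside $\bigcup_{i<j}S_{A_i}$. We choose the lists so that **every such sequence has at least $t$ fresh sets**.

To see that this is possible, choose all entries independently and uniformly. The union above has at most $k/16$ agents. Given the earlier lists, $A_j$ therefore fails to be fresh with probability at most $2^L16^{-L/2}=2^{-L}$. The probability that some sequence has $t$ non-fresh sets is at most $k^{2t^3}2^{2t}2^{-tL}<1$.

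### The hypotheses

We will choose a large integer $g$ depending on $k$, and then a much larger multiple $T$ of $4$. Put $M=T^2$. The pools are disjoint.

A *slot* is a block of points. Its labels are either all zero, or a one followed by the binary encoding of a *note*. A *row* consists of $T$ slots, exactly one of which holds a note. A *box* is a set of rows.

For each $A$ and $j\in\mathbb Z_L$, agent $R_A(j)$ owns a small box $(A,0,j)$ with $g$ rows. For each $s\in[r]$ she also owns a big box $(A,s,j)$ with $Lg$ rows. The notes in all these boxes are elements of the group $\mathbb Z_L^{r}\times\mathbb Z_M^{S_A}$.

A *configuration* specifies:

- the position and content of every note;
- a *key* $\kappa_i\in\mathbb Z_M$ for each agent $i$;
- a *pointer* $w_{A,s}\in\mathbb Z_L$ for each $A$ and $s\in[r]$.

Step $0$ of the *trail* of $A$ consists of its $L$ small boxes. Step $s\ge1$ is the single box $(A,s,w_{A,s})$. A configuration must satisfy two conditions for every $A$.

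1. For $s\in[r]$, the $s$-th $\mathbb Z_L$-coordinates of the notes in steps $0,\dots,s-1$ sum to $w_{A,s}$.
2. For $i\in S_A$, the $\mathbb Z_M$-coordinates indexed by $i$ of the notes in steps $0,\dots,r$ sum to $\kappa_i$.

Each agent $i$ also owns $M$ *index blocks*. Block $\kappa_i$ holds a one followed by the positions and contents of all her notes. The other index blocks are zero.

Let $H$ be the set of resulting labelings, and let $\pi$ be induced by a uniform configuration. The positions of the notes are then uniform and independent of one another and of the contents, keys and pointers.

Coalition $S_A$ can follow its trail, compute its members' keys, and read their indexes. This determines all its labels. For fixed $k$ and $g$, it takes $(r+1)LgT+O(\log T)$ queries. So for large $T$,
$$D(S_A)\le d:=(r+2)LgT .$$

### What a protocol can know

Fix the protocol's coins and let $q=ktd$. If more than $q$ queries are made, some agent makes more than $td$. She belongs to some $S_A$, and the conclusion holds. We therefore analyze only the first $q$ queries.

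We introduce a referee who discloses information and *releases* agents. A row is *found* once a point in its occupied slot is queried. A box is *open* if all its rows are found or its owner is released.

After each query, the referee announces whether it found a row. She then performs the following operations one at a time, in a fixed order, until none applies.

- If all boxes in steps $0,\dots,s-1$ of $A$ are open and $w_{A,s}$ is undisclosed, disclose it.
- If all boxes in steps $0,\dots,r$ of $A$ are open and $A$ is not yet complete, declare it *complete* and release all of $S_A$.

A step counts as open only after its pointer is disclosed. When no operation applies, the referee discloses the notes in found rows, and the keys, notes and positions of released agents.

A *lucky guess* is a query to block $\kappa_i$ of an unreleased agent $i$. We stop the analysis at the first lucky guess. Until then, the disclosures determine all answers given to the protocol.

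**Claim.** *Between queries, given the history, the key of each unreleased agent is uniform over her unqueried index blocks. Moreover, each pointer is uniform when disclosed, given all earlier disclosures.*

*Proof.* Consider a moment between queries. Each incomplete trail has a first step that contains a closed box. In that box designate an unfound row, whose owner is necessarily unreleased.

Take a configuration consistent with the history. Replace the undisclosed pointers by arbitrary values, and the unreleased keys by arbitrary unqueried values. There is exactly one way to restore conditions 1 and 2 by changing the corresponding coordinates of the designated notes. The equations for disclosed pointers are unaffected, since they involve only earlier steps. Complete trails are unaffected, since all their members are released.

This map is a bijection that preserves the history and all positions. So the undisclosed pointers and unreleased keys are independent and uniform on the stated ranges, even given the positions. For the pointers, this remains true after learning whether the next query finds a row and that it is not a lucky guess. During the operations that follow, only pointers are disclosed, and each is selected on the basis of earlier disclosures. Each is therefore uniform. ∎

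### Three likely events

**(i) There is no lucky guess.** By the Claim, a lucky guess has probability at most $q/(M-q)$. This is at most $1/k$ for large $T$, because $q$ is linear in $T$.

**(ii) Searching is expensive.** Call a box *searched* if all its rows are found while its owner is unreleased. Consider a box with $g'$ rows, and fix everything except the positions in it. Until its owner is released or a lucky guess occurs, the execution depends on those positions only through the queries that find its rows. By Lemma 3, the box is searched within $g'T/4$ queries to it with probability at most $(e/4)^g$.

The number of boxes depends only on $k$. So we can choose $g$ such that, with probability at least $1-1/k$, every searched box receives more than $T/4$ queries per row on average. In that event the number of searched boxes is at most
$$\frac{4q}{gT}=4kt(r+2)L\le k^3 .$$

**(iii) Trails keep reaching unreleased agents.** Call the disclosure of $w_{A,s}$ a *trial* if at least half the entries of $R_A$ are unreleased at that moment. Call the trial a *success* if agent $R_A(w_{A,s})$ is unreleased. By the Claim, each trial succeeds with conditional probability at least $1/2$.

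Order the sets $A$ by the time of their first trial. By the Azuma–Hoeffding inequality, the probability that one of the first $k^3$ has $r$ trials but fewer than $r/4=3t$ successes is at most $k^3e^{-r/8}=o(1)$.

A set with a trial has an open small box with an unreleased owner, and that box is searched. So under (ii), at most $k^3$ sets have a trial. Hence, with probability $1-o(1)$, events (i) and (ii) hold and every set with $r$ trials has at least $3t$ successes.

### The overcharged coalition

Suppose that these events hold and that the protocol stops within $q$ queries. Then every agent is released, since the key of an unreleased agent, and hence her labeling, is undetermined. A completion releases at most $2L$ agents, so at least $2t$ sets are complete. Among the first $2t$, in order of completion, choose $t$ fresh sets.

Let $A$ be one of them. All its $r$ disclosures are trials, so at least $3t$ are successes. Consider a successful step whose box is never searched. That box is closed when its pointer is disclosed, and it is later opened by the completion of another set. The next pointer of $A$ is disclosed only afterwards. Distinct steps of this kind therefore correspond to distinct completions preceding that of $A$, and there are fewer than $2t$ of those. So at least $t$ big boxes of $A$ are searched.

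We obtain $t^2$ distinct searched big boxes. They have at most $t^2$ owners, so the owners lie in a single coalition $S_{A'}$. By (ii), this coalition makes more than
$$t^2\cdot\frac{LgT}{4}=\frac{t^2d}{4(12t+2)}\ge\frac{td}{56}$$
queries. Averaging over the protocol's coins completes the proof. ∎

## E Proof of Theorem 5

For a large integer $r$, put $T=4r\lceil\log r\rceil$, $q=8r^2T$ and $B=4q$. The agents are the pairs $(i,u)\in[r]\times[B]$, with disjoint pools, and we call $i$ the *layer*. There are $\Theta(r^4\log r)$ agents. Other values of $k$ are reached by adding agents with constant labels. We show that $\alpha=\Omega(r)$.

**The instance.** A hypothesis is given by $v_2,\dots,v_{r+1}\in[B]$ and $z_1,\dots,z_r\in[T]$, with $v_1=1$. The agents $(i,v_i)$ for $i\in[r]$ are *active*. All labels of the other agents are zero. The active agent of layer $i$ has:

- a flag point labeled one;
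- a record encoding $(v_1,\dots,v_i,z_1,\dots,z_{i-1})$;
- a row of $T$ slots, of which slot $z_i$ holds the note $v_{i+1}$.

Following the notes shows that $D([k])\le2rT$.

Now let $S$ consist of $(1,1)$ and one agent from each later layer. It can query its $r$ flags, read the record of its last active member, and search her row. This determines all its labels, so $D(S)=O(T)$. For every target, the active agents form such a coalition.

**The lower bound.** Suppose that a protocol is $\alpha$-stable ex ante with $\alpha\le r$, and draw the target uniformly. By Markov's inequality, it makes more than $q$ queries with probability at most $1/4$.

Keep a counter that starts at $1$ and moves from $i$ to $i+1$ when slot $z_i$ of the active agent in layer $i$ is queried. A *jump* is a query to an active agent in a layer above the counter. Consider the censored execution in which all queries above the counter are answered zero, stopping if the answers become inconsistent. It agrees with the real execution until the first jump.

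While the counter is below $j$, the censored execution does not depend on $v_j$. So each query is a jump with probability at most $1/B$. A jump occurs among the first $q$ queries with probability at most $1/4$.

Next fix the coins and $v_2,\dots,v_{r+1}$. Apply Lemma 3 to the censored execution, where the probes are the queries to the row of the active agent at the counter. The counter reaches $r+1$ within $rT/4$ probes with probability at most $(e/4)^r<1/4$.

The value $v_{r+1}$ appears only in the last note. So an execution without jumps cannot stop before the counter reaches $r+1$. Combining the three bounds, with probability at least $1/4$ the active agents make more than $rT/4$ queries.

For some target, their expected load is therefore at least $rT/16$, while their stand-alone cost is $O(T)$. Hence $\alpha=\Omega(r)=\Omega((k/\log k)^{1/4})$. ∎
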